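# The iterates of long-step interior point algorithms for linear programming need not converge

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we examine whether the iterates, and not only the duality gaps, of the long-step algorithm of E.-Nagy and Varga converge. We consider the transformations $\varphi(t)=t-\sqrt t$ and $\varphi(t)=t$ with a constant update parameter $\tau\le 1/4$. A convergent run always tends to the analytic centre of the optim\al set, and its duality gap decreases with asymptotic ratio $\sqrt\tau/(2-\sqrt\tau)$ and $\tau$, respectively. However, for every sufficiently small $\tau$, there are problems and non-central starting points for which these algorithms take only full Newton steps and approach a cycle of different optimal solutions. For $t-\sqrt t$, this happens with at most four equations, in a dimension and a neighbourhood that do not depend on $\tau$. For the classical method in the neighbourhood $\mathcal N_\infty^-(1-\gamma)$, we locate the threshold up to a constant factor. Every run converges if $\gamma\ge\tau(2+\log(1/\tau))$, and some run diverges if $\tau$ is small and $\gamma\le\tau\log(1/\tau)/25$.

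**Keywords** Linear optimization · Interior point algorithms · Algebraic equivalent transformation technique · Convergence of the iterates · Analytic centre

## 1 Introduction

In this paper, we study the limiting behaviour of long-step interior point algorithms on the linear programming (LP) pair

$$\min\{\mathbf c^T\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},\qquad \max\{\mathbf b^T\mathbf y: A^T\mathbf y+\mathbf s=\mathbf c,\ \mathbf s\ge\mathbf 0\}.\tag{1}$$

The matrix $A\in\mathbb R^{m\times n}$ has rank $m$, and the set $\mathcal F_+$ of feasible triples with $\mathbf x,\mathbf s>\mathbf 0$ is assumed to be nonempty.

The classical long-step method is due to Kojima et al. [12]. Ai and Zhang [1] reached the complexity $O(\sqrt nL)$ in a wide neighbourhood by splitting the Newton direction. E.-Nagy and Varga [6] combined this idea with Darvay's algebraic equivalent transformation [4], using the function $\varphi(t)=t-\sqrt t$ of Darvay et al. [5]. They obtained the same complexity, and in their experiments the choice of $\varphi$ had little effect. These results concern the duality gap. If (1) has many optimal solutions, which one does the algorithm approach, and does it approach a single one at all?

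For the classical direction, there are partial answers. Güler and Ye [9] showed that accumulation points of iterates in a wide neighbourhood are strictly complementary. Tapia et al. [13] proved convergence when the update parameter tends to zero fast enough. Gonzaga and Tapia [7] and Bonnans and Gonzaga [2] proved it for methods working in small neighbourhoods. Zhang and Tapia [15] gave conditions under which the limit is the analytic centre of the optimal set, assuming that a limit exists. Oscillations are known for affine scaling methods, in the dual estimates [10] and in the scaled complementarity products [3]. We know of no earlier example of a polynomial primal-dual path-following method whose iterates diverge on an LP problem.

We prove the following for a constant update parameter $\tau$.

- A convergent run of the algorithm of [6], with $\varphi(t)=t-\sqrt t$ or $\varphi(t)=t$, tends to the analytic centre, and the asymptotic ratio of its gaps depends only on $\varphi$ and $\tau$ (Theorem 1). Here $\tau\le1/4$ and the neighbourhood parameter is at most $1/2$.
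- For every sufficiently small $\tau$, both variants have divergent runs from suitable starting points (Theorems 3 and 4).
- The classical method always converges if it keeps every product $x_is_i$ at least $\tau(2+\log(1/\tau))$ times their average (Theorem 2). For small $\tau$, this is sharp up to a constant factor (Theorem 4).

The transformation therefore does matter. In a fixed wide neighbourhood, a small $\tau$ forces convergence for the identity, while for $t-\sqrt t$ it need not.

The use of the logarithmic barrier of the large variables goes back to [2,7]. Our cycles are built from cyclic shifts of scalar sequences, which turns their existence into a question about a convex cone. A related symmetrization was used by Goujaud et al. [8] for the heavy-ball method.

Vectors are bold, and their products, quotients and functions are taken componentwise. We write $\mathbf e$ for the vector of ones, $\mathbf e_i$ for a unit vector, $\mathbf p^+=\max\{\mathbf p,\mathbf 0\}$ and $\mathbf p^-=\min\{\mathbf p,\mathbf 0\}$. The norm $\|\cdot\|$ is Euclidean, and $O(\cdot)$ applied to a vector bounds each coordinate.

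Section 2 recalls the algorithms. Section 3 deals with convergent runs, and Section 4 constructs periodic ones. Section 5 lists what remains open.

## 2 The transformation technique and the algorithms

For a point of $\mathcal F_+$ and $\tau\in(0,1)$, let

$$\mu=\frac{\mathbf x^T\mathbf s}{n},\qquad \mathbf u=\frac{\mathbf{xs}}{\tau\mu},\qquad \mathbf v=\sqrt{\mathbf u}.$$

The average of the coordinates of $\mathbf u$ is $1/\tau$. Each step that we consider is the unique solution of

$$A\Delta\mathbf x=\mathbf 0,\qquad A^T\Delta\mathbf y+\Delta\mathbf s=\mathbf 0,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\tau\mu(\mathbf h-\mathbf u)\tag{2}$$

for some vector $\mathbf h$, which includes the step-length. Newton's method for the transformed centering equation $\varphi(\mathbf u)=\varphi(\mathbf e)$ corresponds to $\mathbf h=g(\mathbf u)$, where $g(t)=t+(\varphi(1)-\varphi(t))/\varphi'(t)$. We call this a *full step*. In our two cases,

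$$g(t)=1\quad\text{for }\varphi(t)=t,\qquad\qquad g(t)=\frac{t}{2\sqrt t-1}\quad\text{for }\varphi(t)=t-\sqrt t .$$

Both functions satisfy $g(t)\ge1$ for $t>1/4$, and $g(t)\le t$ for $t\ge1$. With $\mathbf p=(g(\mathbf u)-\mathbf u)/\mathbf v$, the neighbourhoods of [12] and [6] are

$$\mathcal N_\infty^-(1-\gamma)=\{(\mathbf x,\mathbf y,\mathbf s)\in\mathcal F_+:\mathbf{xs}\ge\gamma\mu\mathbf e\},$$

$$\mathcal W(\tau,\beta)=\{(\mathbf x,\mathbf y,\mathbf s)\in\mathcal F_+:\|\mathbf p^+\|\le\beta,\ \mathbf v>\mathbf e/2\}.$$

> **Algorithm 1** [6]. Fix $\varphi$, $0<\tau\le1/4$ and $0<\beta\le1/2$, and start in $\mathcal W(\tau,\beta)$. Repeat the step (2) with $\mathbf h=\mathbf u+\mathbf v(\alpha\mathbf p^-+\mathbf p^+)$, where $\alpha\in[0,1]$ is the largest value for which the new point lies in $\mathcal W(\tau,\beta)$.

> **Algorithm 2** [12], in the form of [14, Chapter 5]. Fix $\varphi(t)=t$ and $\tau,\gamma\in(0,1)$, and start in $\mathcal N_\infty^-(1-\gamma)$. Repeat the step (2) with $\mathbf h=(1-\alpha)\mathbf u+\alpha\mathbf e$, where $\alpha\in[0,1]$ is the largest value for which the new point lies in $\mathcal N_\infty^-(1-\gamma)$.

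A *run* is an infinite sequence generated by one of these algorithms, with no stopping criterion. The parameter range of Algorithm 1 contains the range $\beta,\tau\le1/8$ analysed in [6]. Since $u_i<1/2$ would give $p_i>1/2$, we have

$$\mathcal N_\infty^-(1-\tau)\subseteq\mathcal W(\tau,\beta)\subseteq\mathcal N_\infty^-(1-\tau/2).$$

We use three standard facts [14]. Problem (1) has a strictly complementary optimal solution. The feasible triples with gap at most a given constant form a compact set. Finally, the step-lengths of Algorithm 2 are bounded away from zero, so its gaps decrease geometrically.

## 3 Convergent runs

### 3.1 Large and small variables

If $x_i$ is positive in some optimal solution, let $(\xi_i,\zeta_i)=(x_i,s_i)$, and otherwise let $(\xi_i,\zeta_i)=(s_i,x_i)$. The optimal solutions are the feasible points with $\boldsymbol\zeta=\mathbf 0$, and at least one of them has $\boldsymbol\xi>\mathbf 0$. The *analytic centre* is the unique optimal solution maximizing $\prod_i\xi_i$. The following lemma is well known [9].

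**Lemma 1** *Let $\boldsymbol\xi^*$ belong to an optimal solution. Then every feasible point satisfies $\boldsymbol\zeta^T\boldsymbol\xi^*=n\mu$, and every point of $\mathcal N_\infty^-(1-\gamma)$ satisfies $\boldsymbol\xi\ge(\gamma/n)\boldsymbol\xi^*$.*

*Proof* The first statement is the expansion of $(\mathbf x-\mathbf x^*)^T(\mathbf s-\mathbf s^*)=0$. It gives $\zeta_i\xi_i^*\le n\mu\le n\xi_i\zeta_i/\gamma$. ∎

From now on, a prime on $\boldsymbol\xi,\boldsymbol\zeta,\mathbf u$ or $\mu$ refers to the next iterate. Let $\mathbf a=\boldsymbol\xi'/\boldsymbol\xi-\mathbf e$ and $\theta=\mu'/\mu$. System (2) gives $\boldsymbol\xi\boldsymbol\zeta'=\tau\mu(\mathbf h-\mathbf{ua})$ and $\Delta\mathbf x^T\Delta\mathbf s=0$. Therefore

$$\theta\mathbf u'=(\mathbf e+\mathbf a)(\mathbf h-\mathbf{ua}),\qquad \mathbf a^T(\mathbf h-\mathbf u-\mathbf{ua})=0,\qquad \theta=\frac\tau n\,\mathbf e^T\mathbf h .\tag{3}$$

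### 3.2 The limit and the rate

The next lemma shows that the behaviour of a run is determined once the large variables slow down.

**Lemma 2** *Suppose that $\mathbf a\to\mathbf 0$ along a run of Algorithm 1, or of Algorithm 2 with $\gamma\ge\tau$. Then all but finitely many steps are full, $\theta\to\tau g(1/\tau)$, and the run converges to the analytic centre.*

*Proof* In both cases $\mathbf u$ and $\mathbf h$ are bounded, $\mathbf h\ge\mathbf e$ and $\theta\ge\tau$. Hence (3) yields $\mathbf u'=\mathbf h/\theta+o(1)$. We first show that the new point eventually satisfies the neighbourhood inequalities strictly. By the maximality of $\alpha$, this forces $\alpha=1$.

In Algorithm 2, we have $\tau\mathbf h\ge(\gamma\theta+\alpha\tau(1-\gamma))\mathbf e$ and $\theta\le1$. As $\alpha$ is bounded away from zero, $\tau\mathbf u'>\gamma\mathbf e$ holds eventually.

In Algorithm 1, $v_i\le1$ whenever $p_i>0$, so

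$$\theta\le1+\frac\tau n\mathbf v^T\mathbf p^+\le1+\frac{\tau\beta}{\sqrt n}.$$

Thus $u_i'\ge1-\tau\beta/\sqrt n-o(1)$, which eventually exceeds $3/4$. For both transformations, $p_i\le2(1-u_i)$ when $3/4\le u_i\le1$. At the new point we get $\|\mathbf p^+\|\le2\tau\beta+o(1)<\beta$.

From some iteration on, we therefore have $\mathbf u\ge\frac34\mathbf e$ and $\theta\mathbf u'=g(\mathbf u)+o(1)$. The derivative of $\log g(t)$ with respect to $\log t$ is either $0$ or $(\sqrt t-1)/(2\sqrt t-1)$, and its absolute value is at most $1/2$ for $t\ge3/4$. Consequently,

$$\log\frac{\max_iu_i'}{\min_iu_i'}\le\frac12\log\frac{\max_iu_i}{\min_iu_i}+o(1).$$

It follows that $\tau\mathbf u\to\mathbf e$, $\theta\to\tau g(1/\tau)<1$ and $\mu\to0$.

The run is now bounded, and each accumulation point is optimal, with large part $\bar{\boldsymbol\xi}>\mathbf 0$. For every optimal solution, Lemma 1 gives $\sum_i\tau u_i\xi_i^*/\xi_i=n$, and in the limit $\sum_i\xi_i^*/\bar\xi_i=n$. By the inequality of arithmetic and geometric means, $\prod_i\xi_i^*\le\prod_i\bar\xi_i$. So the only accumulation point is the analytic centre. ∎

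**Theorem 1** *If a run of Algorithm 1 converges, then its limit is the analytic centre, and all but finitely many of its steps are full. Moreover,*

$$\lim_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}=\begin{cases}\tau&\text{if }\varphi(t)=t,\\ \sqrt\tau/(2-\sqrt\tau)&\text{if }\varphi(t)=t-\sqrt t.\end{cases}$$

*Proof* By Lemma 1, the limit of $\boldsymbol\xi$ is positive. Hence $\mathbf a\to\mathbf 0$, and Lemma 2 applies. ∎

If the primal-dual optimal solution is unique, the theorem covers every run whose gap tends to zero. For $\tau=1/8$, the two ratios are $0.125$ and about $0.215$.

### 3.3 A sufficient condition for the identity

For the classical direction, convergence can be guaranteed through the parameters alone.

**Theorem 2** *Let $\tau(2+\log(1/\tau))\le\gamma<1$. Then every run of Algorithm 2, on every problem (1), converges to the analytic centre.*

*Proof* In this proof, the constants in $O(\cdot)$ do not depend on the iteration. By Lemma 1, $\boldsymbol\zeta'=O(\mu)$. Hoffman's theorem [11] bounds the distance of a point from a fixed nonempty polyhedron by a constant times its constraint violation. So there is an optimal solution with $\boldsymbol\xi'-\boldsymbol\xi^*=O(\mu)$. Lemma 1 then gives $\boldsymbol\zeta^T\boldsymbol\xi'=n\mu+O(\mu^2)$, that is, $\mathbf u^T\mathbf a=O(\mu)$. Since $\mathbf h-\mathbf u=\alpha(\mathbf e-\mathbf u)$, the second equation of (3) implies

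$$\mathbf e^T\mathbf a=\frac1\alpha\sum_iu_ia_i^2+\mathbf u^T\mathbf a\ge\sum_iu_ia_i^2-O(\mu).\tag{4}$$

Let $\Gamma=\gamma/\tau$, so that $u_i,u_i'\ge\Gamma\ge2+\log(1/\tau)$. We claim that

$$a_i-\log(1+a_i)\le\left(u_i-\tfrac12\right)a_i^2.\tag{5}$$

For $a_i\ge0$, the left-hand side is at most $a_i^2/2$. For $-1<a_i<0$, comparing power series bounds it by $a_i^2\left(\frac12-\log(1+a_i)\right)$. In this case, $h_i\le u_i$ and (3) give

$$1+a_i=\frac{\theta u_i'}{h_i-u_ia_i}\ge\frac{\tau\Gamma}{2u_i}.$$

Using $\log(u_i/\Gamma)\le u_i-\Gamma$, we obtain

$$\tfrac12-\log(1+a_i)\le\tfrac12+\log\tfrac2\tau+u_i-\Gamma\le u_i-\tfrac12,$$

which proves (5).

By (4) and (5), each step increases $\sum_i\log\xi_i$ by at least $\|\mathbf a\|^2/2-O(\mu)$. This sum is bounded from above, and the gaps are summable. Thus $\mathbf a\to\mathbf 0$, and Lemma 2 applies. ∎

## 4 Periodic runs

### 4.1 Loops and their signatures

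We first prescribe the motion of single coordinates, and choose the LP problem afterwards. Fix $\theta\in(0,1)$ and a period $T$. A *loop* is a pair of $T$-periodic scalar sequences $\xi_k>0$ and $u_k>1$ satisfying

$$\theta u_{k+1}=(1+a_k)\left(g(u_k)-u_ka_k\right),\qquad a_k=\frac{\xi_{k+1}}{\xi_k}-1.\tag{6}$$

Here $k$ counts iterations. With $\zeta_k=u_k/\xi_k$, equation (6) is equivalent to

$$\xi_{k+1}\zeta_k+\theta\xi_k\zeta_{k+1}=u_k+g(u_k).\tag{7}$$

The *signature* of the loop is the vector $\boldsymbol\sigma=(\sigma_0,\dots,\sigma_{T-1})$ given by

$$\sigma_j=\sum_{k=0}^{T-1}(\xi_{k+1}-\xi_k)\zeta_{k+j}=\sum_{k=0}^{T-1}a_ku_{k+j}\frac{\xi_k}{\xi_{k+j}}.\tag{8}$$

It lies in the hyperplane $\mathcal H=\{\boldsymbol\sigma:\mathbf e^T\boldsymbol\sigma=0\}$. It does not change if the loop is shifted in time or $\xi$ is rescaled.

Let $u^*>1$ be the solution of $g(u^*)=\theta u^*$. It equals $1/\theta$ for the identity and $(1+\theta)^2/(4\theta^2)$ for $t-\sqrt t$.

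**Lemma 3** *Take $r$ loops, possibly with repetitions, whose signatures sum to zero but are not all zero. List their $rT$ values $u_k$ together with $u^*$, and let $1/\tau$ be the average of these $n=rT+1$ numbers.*

*Then there are an LP problem with $n$ variables and at most $T$ equations, and a sequence of full steps in its set $\mathcal F_+$, with the following properties. The coordinates of $\mathbf u$ are always the listed numbers, $\mu_{k+1}=\theta\mu_k$, and the first $n-1$ coordinates of $\mathbf x_k$ form a nonconstant $T$-periodic sequence. For $\varphi(t)=t$, we have $\tau=\theta$.*

*Proof* Index the first $rT$ coordinates by pairs $(l,i)$, where $l$ is a loop and $0\le i<T$. Define

$$(\mathbf x_k)_{l,i}=\xi^l_{k+i},\quad(\mathbf s_k)_{l,i}=\theta^k\zeta^l_{k+i},\qquad(\mathbf x_k)_n=\theta^ku^*,\quad(\mathbf s_k)_n=1 .$$

Let $\mathbf c=\mathbf e_n$. Let the rows of $A$ be a basis of the span of the vectors $\mathbf s_k-\mathbf c$, which has dimension at most $T$, and let $\mathbf b=A\mathbf x_0$. For all $j$ and $k$,

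$$(\mathbf x_{k+1}-\mathbf x_k)^T(\mathbf s_j-\mathbf c)=\theta^j\sum_l\sigma^l_{j-k}=0 .$$

So $A\mathbf x_k=\mathbf b$, and each pair $(\mathbf x_k,\mathbf s_k)$ extends to a point of $\mathcal F_+$. We have $\tau\mu_k=\theta^k$, hence $\mathbf u$ is as stated. By (7) and the definition of $u^*$, the difference of consecutive points solves (2) with $\mathbf h=g(\mathbf u)$. A loop with nonzero signature has nonconstant $\xi$.

For $g=1$, summing (7) over a period gives $\sigma_0+\theta\left(\sum_ku_k-\sigma_1\right)=T$. Summing over the loops shows that the average is $1/\theta$. ∎

Since $\mathbf u>\mathbf e$, this sequence is a run of Algorithm 1 for every $\beta$, provided that $\tau\le1/4$. For the identity, it is also a run of Algorithm 2 whenever $\gamma\le\tau\min_iu_i$.

The signatures must cancel exactly, with integer multiplicities. The next lemma reduces this to a condition that can be checked by estimates.

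**Lemma 4** *Let $\mathcal U$ be an open set in a Euclidean space, and let $S:\mathcal U\to\mathcal H$ be a rational map without poles in $\mathcal U$ that vanishes at some point. Assume that no nonzero linear functional on $\mathcal H$ is nonnegative on $S(\mathcal U)$.*

*Then there are $\mathbf z_1,\dots,\mathbf z_r\in\mathcal U$ with $S(\mathbf z_1)\ne\mathbf 0$ at which the map $(\mathbf z_1,\dots,\mathbf z_r)\mapsto\sum_lS(\mathbf z_l)$ vanishes and has surjective derivative.*

*Proof* The ranges of the derivatives of $S$ span $\mathcal H$. Otherwise some nonzero functional of $S$ would be a rational function with zero gradient on $\mathcal U$. It would then be constant, hence zero, contrary to the assumption.

We can thus choose a finite tuple with $S(\mathbf z_1)\neq\mathbf 0$ at which the sum has surjective derivative. Nearby tuples share these two properties, and their sums fill a nonempty open set $\mathcal O\subseteq\mathcal H$.

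The convex cone generated by $S(\mathcal U)$ lies in no closed half-space, so it is $\mathcal H$. Combinations of elements of $S(\mathcal U)$ with nonnegative rational coefficients are therefore dense, and one of them lies in $-\mathcal O$. Add the corresponding tuple to this combination, clear the denominators, and repeat each point according to its coefficient. ∎

### 4.2 The function $\varphi(t)=t-\sqrt t$

Let $T=4$, and substitute $u_k=w_k/(4\theta^2)$ and $a_k=\theta d_k$. Equation (6) and the periodicity of $\xi$ become

$$\frac{w_{k+1}}{w_k}=(1+\theta d_k)\left(\frac1{\sqrt{w_k}-\theta}-d_k\right),\qquad\frac1\theta\left(\prod_{k=0}^3(1+\theta d_k)-1\right)=0.\tag{9}$$

These equations extend smoothly to $\theta=0$, where they read

$$d_k=\frac1{\sqrt{w_k}}-\frac{w_{k+1}}{w_k},\qquad\sum_kd_k=0.\tag{10}$$

For a positive vector $\mathbf z\in\mathbb R^4$, we look for a solution with $\sqrt{w_k}=\lambda z_k$. System (10) has exactly one, given by

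$$\lambda=\frac{\sum_k1/z_k}{\sum_k(z_{k+1}/z_k)^2}.$$

Every positive solution of (10) arises in this way. The Jacobian with respect to $(\lambda,\mathbf d)$ is nonsingular, because each $d_k$ is an explicit function of $\lambda$ with negative derivative. By the implicit function theorem, the solution extends smoothly to a solution of (9) near $(\mathbf z,0)$, which is a loop for small $\theta>0$.

By (8), the scaled signature $S(\mathbf z,\theta)=4\theta\boldsymbol\sigma\in\mathcal H$ is also smooth at $\theta=0$. Its value $S(\mathbf z)=S(\mathbf z,0)$ has the coordinates

$$S_j=\sum_kd_kw_{k+j},\qquad\text{in particular}\quad S_0=\sum_k\left(\sqrt{w_k}-w_k\right).$$

This map is rational on the positive orthant, and $S(\mathbf e)=\mathbf 0$.

**Lemma 5** *No nonzero linear functional on $\mathcal H$ is nonnegative on all the vectors $S(\mathbf z)$.*

*Proof* Every functional on $\mathcal H$ has the form $f_0S_0+f_1S_1+f_2S_2$. Suppose that it is nonnegative for all positive solutions of (10). For small $\varepsilon>0$ and $\rho\in\{1/2,2\}$, put

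$$w_1=\varepsilon^4,\qquad w_2=\rho\varepsilon^2,\qquad w_3\in\{\varepsilon,\varepsilon^2\},\qquad \sqrt{w_0}\in[\varepsilon^4/2,\,2\varepsilon^4].$$

Then $d_1=(1-\rho)\varepsilon^{-2}$ and $d_2,d_3=O(\varepsilon^{-1})$. At the two ends of the interval, $d_0$ equals $-2\varepsilon^{-4}$ and $\varepsilon^{-4}/4$. So some $w_0$ gives $\sum_kd_k=0$, and for this choice $d_0=O(\varepsilon^{-2})$.

In every case, $S_0$ is positive and tends to zero with $\varepsilon$. For $w_3=\varepsilon$, we get

$$S_1=O(1),\qquad S_2=\frac{1-\rho}{\varepsilon}+O(1).$$

The two values of $\rho$ give opposite signs, so $f_2=0$. For $w_3=\varepsilon^2$, we get $S_1=\rho(1-\rho)+O(\varepsilon)$, so $f_1=0$. Since $S_0>0$, it follows that $f_0\ge0$.

Finally, take $\mathbf z=(1,R,R^2,R^3)$ with $R\to\infty$. Then $\sqrt{w_3}=\lambda R^3\sim R/3$, and $S_0\le\frac34+\sqrt{w_3}-w_3<0$. Hence $f_0=0$. ∎

**Theorem 3** *There are an integer $n$ and constants $\tau_0,\gamma_0\in(0,1/8]$ with the following property. For every $\tau\in(0,\tau_0]$, there are an LP problem with $n$ variables and at most four equations, and a starting point, for which Algorithm 1 with $\varphi(t)=t-\sqrt t$ and any $\beta$ behaves as follows:*

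1. *every step is full, and the duality gap decreases by a constant factor;*
2. *all iterates lie in $\mathcal N_\infty^-(1-\gamma_0)$;*
3. *the first $n-1$ coordinates of $\mathbf x_k$ form a nonconstant $4$-periodic sequence.*

*In particular, the run does not converge.*

*Proof* By Lemma 5, Lemma 4 applies to $S$ and gives points $\mathbf z_1,\dots,\mathbf z_r$. Since the derivative of the sum is surjective, the implicit function theorem provides continuous curves $\mathbf z_l(\theta)$, starting from these points, with

$$\sum_lS(\mathbf z_l(\theta),\theta)=\mathbf 0\qquad(0\le\theta\le\theta_0).$$

If $\theta_0$ is small, then for $0<\theta\le\theta_0$ we obtain loops whose signatures sum to zero and are not all zero. Apply Lemma 3.

The $n=4r+1$ listed numbers have the form $w(\theta)/(4\theta^2)$, where each $w$ is continuous and positive on $[0,\theta_0]$. The resulting parameter $\tau(\theta)$ is therefore continuous, positive and tends to zero with $\theta$, so it takes every sufficiently small value. The coordinates of $\mathbf{xs}/\mu$ are the ratios of the numbers $w(\theta)$ to their average, and these have a positive lower bound independent of $\theta$. ∎

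By Theorem 2, the same behaviour is impossible for the identity as soon as $\tau(2+\log(1/\tau))\le\gamma_0$.

### 4.3 The function $\varphi(t)=t$

We now show that the logarithm in Theorem 2 is necessary. Throughout this subsection, $\theta=\tau$ is sufficiently small, the constants in $O(\cdot)$ are absolute, and

$$U=\left\lfloor\tfrac1{20}\log\tfrac1\tau\right\rfloor,\qquad T=16U^2+3,\qquad\omega=\tau^{-1/4}.$$

This time we substitute $u_k=w_k/\tau$ and $a_k=\tau d_k$, which gives

$$w_{k+1}=(1+\tau d_k)(1-w_kd_k),\qquad\sigma_j=\sum_kd_kw_{k+j}\frac{\xi_k}{\xi_{k+j}}.\tag{11}$$

If $d_k=0$, then $w_{k+1}=1$. A periodic sequence $(d_k)$ with a zero entry therefore determines a periodic sequence $(w_k)$. The sequence $\xi$ is periodic when the *closing condition* $\prod_k(1+\tau d_k)=1$ holds.

We call a loop *admissible* if some $d_k$ is zero and all $u_k$ exceed $U$. The next three lemmas provide admissible loops. The first family controls the entries $\sigma_2,\dots,\sigma_{T-1}$.

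**Lemma 6** *Let $2\le i\le T-1$, $j\in\{5,10\}$ and $|i-j|\ge3$. For either sign, there is an admissible loop with $\boldsymbol\sigma=\pm\omega^3(\mathbf e_i-\mathbf e_j)+O(\omega^2)$.*

*Proof* Indices are taken modulo $T$. Put

$$d_{-1}=-\omega,\qquad d_{-i}=\pm\omega^2,\qquad d_k=\frac{1-\omega^{-3}}{w_k}\quad\text{for }k\in\{-i-1,\,-j-1\}.$$

Determine $d_{-j}$ by the closing condition, and set all other entries to zero. The five indices are distinct. Since $d_{1-j}=0$, the recursion can be started from $w_{2-j}=1$, and $d_{-j}$ is the last of the five entries to be chosen.

From (11) and $\tau=\omega^{-4}$, we obtain

$$w_{-i},w_{-j}\in[\omega^{-3},2\omega^{-3}],\qquad w_{1-i}=1+O(\omega^{-1}),\qquad w_0=\omega+O(1).$$

Furthermore, $d_{-i-1},d_{-j-1}=O(1)$, so $d_{-j}=\mp\omega^2+O(\omega)$ and $w_{1-j}=1+O(\omega^{-1})$. All remaining $w_k$ equal $1$. Thus every $u_k$ is at least $\omega>U$, and every ratio of two values of $\xi$ is $1+O(\omega^{-2})$.

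Each entry of the signature is a sum of five terms. All of these are $O(\omega^2)$, except for the terms containing $d_{-i}w_0$ and $d_{-j}w_0$, which occur in $\sigma_i$ and $\sigma_j$. ∎

**Lemma 7** *There are two admissible loops with $\boldsymbol\sigma=O(1)$ for which $(\sigma_0,\sigma_1)$ equals $(\frac14,-\frac38)+O(\tau)$ and $(-\frac12,-1)+O(\tau)$, respectively.*

*Proof* Take

$$\mathbf d=(\tfrac12,-\tfrac12,0,\dots,0)\qquad\text{and}\qquad\mathbf d=(\tfrac12,\tfrac12,0,-\tfrac12,-\tfrac12,0,\dots,0),$$

and change the last nonzero entry by $O(\tau)$ to meet the closing condition. Up to $O(\tau)$, recursion (11) gives

$$\mathbf w=(1,\tfrac12,\tfrac54,1,\dots,1)\qquad\text{and}\qquad\mathbf w=(1,\tfrac12,\tfrac34,1,\tfrac32,\tfrac74,1,\dots,1).$$

Substitution into (11) proves the statement. ∎

The last loop has $\sigma_1>0$. Its variable grows in many small steps and falls back in a single one, which is exactly the situation in which (5) fails.

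**Lemma 8** *There is an admissible loop with $\tau\sigma_1\ge1$, $\sigma_0=O(T)$ and $\tau\boldsymbol\sigma=O(T\tau^{-1/5})$.*

*Proof* Start from $w_0=1$, and for $0\le k\le T-3$ let

$$a_k=\frac{1-\tau U}{u_k}\quad(k\text{ even}),\qquad\qquad a_k=\frac1{2U}\quad(k\text{ odd}).$$

Put $R=\prod_{k=0}^{T-3}(1+a_k)$, and close the loop with $a_{T-2}=1/R-1$ and $a_{T-1}=0$.

For $k\le T-3$, induction gives the following. If $k$ is even, then $w_k\in[1/4,1]$, $0<a_k\le4\tau$ and $u_{k+1}=U(1+a_k)$. If $k$ is odd, then $1-u_ka_k=(1-a_{k-1})/2$, so $w_{k+1}\in[1/4,1]$.

There are $8U^2$ odd indices in this range, hence

$$1+4U\le R\le\exp(4U+4\tau T)\le2\tau^{-1/5}.$$

It follows that $1/R\le w_{T-1}\le(1+2U)/R\le1$, and the loop is admissible.

By (6) and (8), $\tau\sigma_1=\sum_ka_k(1-u_ka_k)$. The terms with even $k$ are nonnegative. Therefore

$$\tau\sigma_1\ge8U^2\cdot\frac{1-4\tau}{4U}-\bigl(1+U(1+4\tau)\bigr)=U-1-12\tau U\ge1 .$$

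In $\sigma_0=\sum_ka_ku_k$, one term has absolute value at most $2U$, and the others lie in $[0,1]$. Finally, $|a_k|\le1$, $w_k\le1$ and $\xi_k/\xi_{k+j}\le R$, so $|\tau\sigma_j|\le TR$. ∎

**Theorem 4** *For every sufficiently small $\tau$, there are an LP problem and a starting point for which the full steps with $\varphi(t)=t$ stay in*

$$\mathcal N_\infty^-\left(1-\tfrac{\tau}{25}\log\tfrac1\tau\right)$$

*and do not converge. This sequence is a run of Algorithm 1 for every $\beta$, and of Algorithm 2 for every $\gamma\le\frac\tau{25}\log\frac1\tau$.*

*Proof* After a shift and a rescaling, an admissible loop has $\xi_0=\xi_{T-1}=1$. Such loops are parametrized by $(\xi_1,\dots,\xi_{T-2})$ in an open set containing $\mathbf e$. By (11), the signature is a rational function of these parameters, has no poles in the positive orthant, and vanishes at $\mathbf e$. We verify the remaining assumption of Lemma 4.

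Suppose that a nonzero functional $\mathbf f^T\boldsymbol\sigma$ on $\mathcal H$ is nonnegative for all admissible loops. Adding a multiple of $\mathbf e$ and rescaling, we may assume that $f_5=0$ and $\sum_j|f_j|=1$.

Lemma 6, applied with both signs, gives $|f_i-f_j|=O(1/\omega)$ for each pair allowed there. The pair $(10,5)$ is allowed, and every $i\ge2$ can be paired with $5$ or with $10$. Thus

$$\sum_{i\ge2}|f_i|=O(T/\omega)=o(1)\qquad(\tau\to0).$$

Lemma 7 now gives

$$\tfrac32f_1-o(1)\le f_0\le-2f_1+o(1).$$

Since $|f_0|+|f_1|=1-o(1)$, we obtain $f_1\le-1/4$. For the loop of Lemma 8, it follows that

$$0\le\tau\mathbf f^T\boldsymbol\sigma\le-\tfrac14+O(\tau T)+O\!\left(T^2\tau^{1/20}\right).$$

As $T=O(\log^2(1/\tau))$, this is a contradiction for small $\tau$.

Lemmas 4 and 3 therefore give a divergent sequence of full steps with $\mathbf u>U\mathbf e$. For small $\tau$, we have $U\ge\frac1{25}\log\frac1\tau$, which completes the proof. ∎

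Along this run $\mathbf p^+=\mathbf 0$, so it makes no difference whether $\mathcal W(\tau,\beta)$ or the original neighbourhood of Ai and Zhang [1] is used.

## 5 Conclusion

We showed that for $\varphi(t)=t-\sqrt t$ and $\varphi(t)=t$, a run of Algorithm 1 either tends to the analytic centre or has no limit. The second case occurs for every sufficiently small update parameter, even though all steps are full and the gap decreases geometrically. For the classical method, the neighbourhood parameter at which convergence becomes guaranteed has order $\tau\log(1/\tau)$ as $\tau\to0$. For $t-\sqrt t$, cycles persist in a fixed neighbourhood.

Our counterexamples are existence results. We did not estimate how small $\tau$ must be, the starting points are not central, and we do not claim that the cycles attract nearby runs. It remains open whether divergence can occur for $\beta=\tau=1/8$, or from a point of the central path. The function $\varphi(t)=\sqrt t$ needs a different approach, since a full step would give $\theta\le2\sqrt\tau-1$ and so never stays in $\mathcal F_+$ for $\tau\le1/4$.
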